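# BELOW THE CHANNEL BUDGET: TRADING SOURCES FOR AUGMENTATION CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covering an $m$-dimensional background with augmentation channels of rank $r$ takes $1+\lceil m/r\rceil$ channels. We ask whether additional sources can replace missing channels, and at what rate. In an orthogonal Gaussian model, a generic portfolio exposes only $R=o(m)$ background directions, and the unknown signal variance lies inside the background spectrum. Variance ranking then fails even at the population level. We show that recovery is nevertheless possible, with a critical number of sources of order $m^{2+2/R}/R$. When $R$ is at least logarithmic in $m$, we determine the exact minimax risk. In terms of an explicit index $\xi\propto nR/m^2$, it equals one below a sharp threshold and $1/(2\xi-1)$ above it. The transition is continuous for $R\gg\log m$ and has a jump for $R\asymp\log m$. A spectral method, Shifted Invariance PCA, attains this risk by validating on held-out channel directions.

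## 1 INTRODUCTION

An augmentation *channel* changes part of the background of an example, or *source*, and preserves its signal. Anonymous (2027) shows that $b$ channels, each changing at most $r$ directions relative to a reference, can cover $m$ background directions only if $b\ge1+\lceil m/r\rceil$. Below this budget, that paper's Adaptive Invariance PCA (AIPCA) recovers the signal only if it has more variance than every unchanged background direction (its Theorem C.1). Portfolios are usually small compared with the dimension, whereas unlabeled sources are plentiful. How many sources does a missing channel cost?

When signal and background are orthogonal, the signal is an eigenvector of the source covariance that is orthogonal to every changed direction. Generic background eigenvectors are only nearly orthogonal to these directions. Using this difference requires resolving eigenvectors inside a crowded spectrum, which is where sources are spent.

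**Contributions.** First, we determine the exchange rate. With $R$ exposed directions and $M$ possible positions of the signal in the spectrum, the critical number of sources has order $m^2M^{2/R}/R$ for every $R=o(m)$ (Theorem 5.2). For a signal of unknown variance, a single exposed direction suffices at a cost of order $m^4$.

Second, when $R\to\infty$ and $\log M=O(R)$, we find the exact threshold and minimax risk (Theorem 5.1). The lower bound covers all estimators, including those that know the population spectrum. A polynomial-time method, *Shifted Invariance PCA (SIPCA)*, attains it at sample sizes where every sample eigenvector is asymptotically orthogonal to the signal.

### 1.1 Related work

The risk theory of Anonymous (2027) assumes that views change every background direction, as do PCA++ (Wu et al., 2025) and the identification theory of von Kügelgen et al. (2021). Here a vanishing fraction changes.

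Our population criterion is the classical controllability test (Hautus, 1969), and the space it constructs is an envelope in the sense of Cook et al. (2010). Our fitted direction is a refined Ritz vector (Jia, 1997), whose residual is related to the distance to uncontrollability (Eising, 1984). O'Rourke & Touri (2015) and Leventides et al. (2020) study exact and approximate controllability of random systems. Our problem is to estimate a planted uncontrollable mode from samples.

Existing results on small eigengaps (Li et al., 2021) and auxiliary subspaces (Seong et al., 2026) concern spikes. The Cauchy shape of a perturbed bulk eigenvector is known from Allez et al. (2014). What is new here is the optimal risk of reassembling such a vector from linear constraints. Borrowed proof techniques are credited where they are used.

**Notation.** For a unit vector $x$ and signal $u$, the loss is $\ell(x)=1-(x^{\mathrm T}u)^2$. We write $P_{\mathcal E}$ for the projector onto $\mathcal E$ and $Q=I-uu^{\mathrm T}$. The compression of a matrix $H$ to a subspace $\mathcal V$ is $P_{\mathcal V}HP_{\mathcal V}$, acting on $\mathcal V$. Unmarked matrix norms are operator norms. Limits take $d=m+1\to\infty$.

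## 2 Model setup

Each of $n$ independent sources gives $b$ views in $\mathbb R^d$:

$$x_i^{(e)}=\sqrt a\,uz_i+Bh_i+F_eh_{ie}+\sigma\varepsilon_i,\qquad F_1=0. \tag{1}$$

The variables $z_i,h_i,h_{ie},\varepsilon_i$ are independent standard Gaussians, and $a>0$. The matrix $B\in\mathbb R^{d\times m}$ has range $u^\perp$, and $F_e\in\mathbb R^{d\times r}$ satisfies $F_e^{\mathrm T}u=0$. This is the model of Anonymous (2027) with additive channels and shared noise, $\chi=0$ in that paper's notation. The reference view has covariance

$$\Sigma=a\,uu^{\mathrm T}+BB^{\mathrm T}+\sigma^2I.$$

The *exposed space* is $\mathcal E=\sum_e\mathrm{col}(F_e)$, of dimension $R\le(b-1)r$.

**Assumption 2.1 (Generic portfolio).** We have $F_e=UF_e^0$, where the fixed matrices $F_e^0\in\mathbb R^{R\times r}$ have joint rank $R$ and $U$ is an independent, uniformly random orthonormal $R$-frame in $u^\perp$.

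**Assumption 2.2 (Signal inside the spectrum).** We have $1\le R=o(d)$. The eigenvalues $\lambda_1<\dots<\lambda_d$ of $\Sigma$ satisfy $\int_{\lambda_-}^{\lambda_l}\rho=l/d$, where $\rho$ is a fixed, positive, Lipschitz probability density on $[\lambda_-,\lambda_+]\subset(\sigma^2,\infty)$. The signal has eigenvalue $\lambda_j$ for an unknown $j$ in a set $\mathcal J$ of size $M$. All these candidate eigenvalues lie in a fixed compact subset of $(\lambda_-,\lambda_+)$.

Thus $M=1$ means that the signal variance is known, and $M\asymp d$ that it is unknown. The minimax risk is

$$\mathcal R^\star=\inf_{\widehat u}\ \sup\ \mathbb E\,\ell(\widehat u),$$

with the supremum over $j\in\mathcal J$ and all eigenbases of $\Sigma$.

For $n\ge r$, the differences $x_i^{(e)}-x_i^{(1)}$ reveal $\mathcal E$, and their law given $\mathcal E$ is free of the parameters. The data therefore reduce to

$$\widehat\Sigma=\frac1n\sum_i x_i^{(1)}x_i^{(1)\mathrm T}$$

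and an independent, uniformly random $R$-dimensional subspace $\mathcal E\subset u^\perp$.

## 3 From partial coverage to signal identification

At the population level, the controllability test replaces $m$ in the channel budget by an eigenvalue multiplicity.

**Proposition 3.1 (Identification budget).** In model (1), the law of the views determines $\pm u$ if and only if $\mathcal K:=\mathcal E+\Sigma\mathcal E+\Sigma^2\mathcal E+\cdots$ equals $u^\perp$. Under Assumption 2.1, this holds almost surely if and only if $R$ is at least the largest multiplicity of an eigenvalue of $\Sigma$ on $u^\perp$.

*Proof.* The law determines, and is determined by, $\Sigma$ and the matrices $F_eF_e^{\mathrm T}$. Since $\Sigma\succ\sigma^2I$, the possible signals are exactly the unit eigenvectors of $\Sigma$ orthogonal to $\mathcal E$. These span $\mathcal K^\perp$. Moreover, $\mathcal K$ is the direct sum of the projections of $\mathcal E$ onto the background eigenspaces. On an eigenspace of dimension $k$, that projection almost surely has dimension $\min(R,k)$. □

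An isotropic background, as in the risk model of Anonymous (2027), requires the full budget. Under Assumption 2.2, one exposed direction identifies the signal, and the remaining question is statistical.

## 4 Shifted Invariance PCA

### 4.1 The shift path

Draw a uniformly random orthonormal basis of $\mathcal E$ and multiply it by the square root of an independent $R\times R$ standard Wishart matrix with $m$ degrees of freedom. By polar decomposition, the result $G=[g_1\cdots g_R]$ has independent $N(0,Q)$ columns.

Form $K$ blocks of $q=\lfloor R/K\rfloor$ columns. For a shift $t$ and $1\le k<K$, define

$$\widehat u_k(t)\in\arg\min\big\{\|(\widehat\Sigma-t)x\|:\ \|x\|=1,\ x\perp g_1,\dots,g_{kq}\big\}. \tag{2}$$

This is a smallest singular vector. As $t\to\infty$, it becomes PCA in the complement of the directions used. An interior shift instead seeks an unchanged direction that is nearly an eigenvector.

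### 4.2 Selecting the shift by channel-wise validation

For a fresh column $g$, we have $\mathbb E(g^{\mathrm T}x)^2=\ell(x)$. Held-out directions therefore estimate the true loss, as held-out measurements do in compressed sensing (Ward, 2009). Put

$$\widehat\ell_k(t)=\frac1q\sum_{l=kq+1}^{(k+1)q}\{g_l^{\mathrm T}\widehat u_k(t)\}^2,\qquad \psi(x)=\tfrac12(x-1-\log x)\mathbf 1\{x\le1\}.$$

Let $\mathcal T$ consist of the multiples of $1/d$ within $R^2/d$ of a candidate eigenvalue. If $\log(d/M)=o(R)$, one may instead use all multiples of $1/d$ in any fixed interval containing the spectrum. The method then needs no other model parameter.

**Screening.** Choose $\widehat t_0\in\mathcal T$ to maximize

$$S(t)=\frac1K\sum_{k=1}^{K-1}\psi\{\widehat\ell_k(t)\}\,\mathbf 1\big\{\|(\widehat\Sigma-t)\widehat u_k(t)\|\le R^{3/2}/d\big\}. \tag{3}$$

**Ranking.** Among the grid points within $2R^2/d$ of $\widehat t_0$, choose $\widehat t$ to minimize $\widehat\ell_{K-1}$. Return $\widehat u_{K-1}(\widehat t\,)$.

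## 5 Risk and the Cost of Missing Channels

### 5.1 Minimax risk

Define

$$\xi_j=\frac{nR}{2\pi^2\{d\,\lambda_j\rho(\lambda_j)\}^2},\qquad \Psi(\xi)=\frac12\log(2\xi-1)-1+\frac1\xi\quad(\xi\ge1).$$

Here $d\lambda_j\rho(\lambda_j)$ is the number of eigenvalues per unit of log variance near the signal. Since $\Psi'(\xi)=(\xi-1)^2/\{\xi^2(2\xi-1)\}$, the function $\Psi$ increases from zero to infinity. Let $\xi_*(\gamma)\ge1$ solve $\Psi(\xi_*)=\gamma$.

**Theorem 5.1 (Exact risk below the budget).** Under Assumptions 2.1 and 2.2, suppose that $R\to\infty$, that $(\log M)/R\to\gamma\in[0,\infty)$, and that $\xi_j\to\xi\in(0,\infty)$ uniformly over $j\in\mathcal J$. Then

$$\mathcal R^\star\longrightarrow\begin{cases}1,&\xi<\xi_*(\gamma),\\[2pt] \dfrac1{2\xi-1},&\xi>\xi_*(\gamma).\end{cases}$$

SIPCA attains this limit when $K\to\infty$ sufficiently slowly.

The uniformity condition allows any $d/\log d$ consecutive bulk indices. For a geometric spectrum, $\rho(x)\propto1/x$, it allows every set $\mathcal J$ in Assumption 2.2.

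**Theorem 5.2 (Source budget).** Under Assumptions 2.1 and 2.2, with $R$ bounded or unbounded, put

$$n_\star=\frac{d^2M^{2/R}}R.$$

If $n/n_\star\to0$, then $\mathcal R^\star\to1$. If $n/n_\star\to\infty$, then $\mathcal R^\star\to0$.

For a fixed portfolio, Theorem 5.2 also holds with view-specific noise (Remark C.1).

### 5.2 What is a channel worth?

**The first directions change the exponent.** For unknown signal variance, Theorem 5.2 gives the following orders.

| Exposed directions $R$ | $1$ | $2$ | $4$ | $\log m$ | $\sqrt m$ |
|---|---|---|---|---|---|
| Sources $n_\star$ | $m^4$ | $m^3$ | $m^{5/2}$ | $m^2/\log m$ | $m^{3/2}$ |

**Later directions trade evenly with sources.** If $R\gg\log M$, the threshold is $\xi_*(0)=1$, and the limiting risk depends on $n$ and $R$ only through $nR$. Halving the exposed dimension costs exactly twice the sources. Ignorance of the signal variance costs nothing.

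**Logarithmic portfolios have a jump.** If $\gamma>0$, the channels must also locate the signal in the spectrum. The evidence they supply is $R\Psi(\xi)$, and it must exceed $\log M$. At $\gamma=1$, the risk drops from one to about $0.02$ at $\xi_*\approx25.8$.

## 6 Conclusions and Discussions

When the background spectrum is spread out, sources can replace almost all channels, at the rate $n\asymp m^{2+2/R}/R$. The analysis uses one Gaussian signal, exact orthogonality, and generic channel orientation. The exact constant is proved for shared noise. We do not determine the constant when $R=o(\log M)$, or the risk at the jump itself.

## References

R. Allez, J. Bun, and J.-P. Bouchaud. The eigenvectors of Gaussian matrices with an external source. arXiv:1412.7108, 2014.

Anonymous. Adaptive Invariance PCA from augmentation portfolios. Submission to ICLR, 2027.

Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. *Ann. Probab.*, 16, 1988.

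D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

J. Bun, R. Allez, J.-P. Bouchaud, and M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory*, 62, 2016.

B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 264, 2006.

R. D. Cook, B. Li, and F. Chiaromonte. Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica*, 20, 2010.

M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections. *NeurIPS*, 2020.

R. Eising. Between controllable and uncontrollable. *Systems Control Lett.*, 4, 1984.

Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.*, 1317, 1988.

M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indag. Math.*, 31, 1969.

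Z. Jia. Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems. *Linear Algebra Appl.*, 259, 1997.

J. Leventides, N. Poulios, and C. Poulios. Random matrices and controllability of dynamical systems. arXiv:2011.11147, 2020.

G. Li, C. Cai, H. V. Poor, and Y. Chen. Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298, 2021.

S. O'Rourke and B. Touri. Controllability of random systems: Universality and minimal controllability. arXiv:1506.03125, 2015.

L. Pastur and M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. AMS, 2011.

G. Seong, S. Hong, and S. Jung. Augmented James–Stein estimation for leading eigenvectors and eigenspaces in high dimensions. arXiv:2609.34315, 2026.

S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Trans. Inf. Theory*, 40, 1994.

J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

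R. Ward. Compressed sensing with cross validation. *IEEE Trans. Inf. Theory*, 55, 2009.

M. Wu, Q. Sun, and A. Y. Yang. PCA++: How uniformity induces robustness to background noise in contrastive learning. *NeurIPS*, 2025.

## SUPPLEMENTARY MATERIAL

**Guide to the proofs.** Appendix A describes the signal in the sample eigenbasis. Appendix B computes the effect of the exposed directions on this description. Appendix C proves the upper bounds in both theorems, and Appendix D proves the lower bounds.

We argue along an arbitrary sequence $j\in\mathcal J$, so the conclusions are uniform in $j$. A prime on a matrix denotes compression to $u^\perp$. Constants $c,C>0$ may change between lines. Put

$$y=\frac dn,\qquad \Gamma=\pi\lambda_j^2\rho(\lambda_j)y,\qquad \theta=\pi\rho(\lambda_j)\,d\,\Gamma=\frac{n\Gamma^2}{\lambda_j^2}=\frac R{2\xi_j}.$$

## A The sample spectrum near the signal

Let $\mathsf s_\rho(z)=\int\rho(x)(x-z)^{-1}dx$. Since $\rho$ is Lipschitz, this function extends continuously from the upper half-plane to $(\lambda_-,\lambda_+)$, where its imaginary part is $\pi\rho$. The next proof uses the Gaussian method of Pastur & Shcherbina (2011).

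**Lemma A.1 (Local law).** Suppose $\eta\to0$, $y=O(\eta)$, and $n\eta^2\to\infty$. Let $z=\lambda_j+O(\eta)$ have imaginary part $\eta$. Put $T=(\widehat\Sigma'-z)^{-1}$ and $\mathsf s=d^{-1}\operatorname{tr}T$. Then $\mathbb E\mathsf s=O(1)$ and $\operatorname{Var}\mathsf s=O(1/(d\eta))$. If $d\eta\to\infty$, then $\mathbb E\mathsf s-\mathsf s_\rho(\lambda_j)\to0$.

*Proof.* Set $\beta=n^{-1}\operatorname{tr}(\widehat\Sigma'T)=m/n+yz\mathsf s$, $\bar\beta=\mathbb E\beta$, and $\phi=1+|\mathbb E\mathsf s|$. Then $|\bar\beta|\le Cy\phi$ and $\operatorname{tr}(\widehat\Sigma'TT^*)=n\operatorname{Im}\beta/\eta$.

Write $\widehat\Sigma'=XX^{\mathrm T}/n$. For deterministic $H$, the gradient of $\operatorname{tr}(HT)$ in $X$ is $-T(H+H^{\mathrm T})TX/n$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\operatorname{tr}(HT)\le C\|H\|^2y\phi/\eta^3. \tag{4}$$

Gaussian integration by parts gives $\mathbb E[\widehat\Sigma'T]=\Sigma'\,\mathbb E[(1-\beta)T-n^{-1}\widehat\Sigma'T^2]$. With $A=\{(1-\bar\beta)\Sigma'-z\}^{-1}$, this becomes

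$$\mathbb ET=A+A\Sigma'\,\mathbb E\big[(\beta-\bar\beta)T+n^{-1}\widehat\Sigma'T^2\big].$$

We have $\|A\|\le1/\eta$ because $\operatorname{Im}\bar\beta\ge0$. Taking traces and using (4),

$$|\mathbb E\mathsf s-d^{-1}\operatorname{tr}A|\le C\phi\{(n\eta^2)^{-2}+(n\eta^2)^{-1}\}=o(\phi). \tag{5}$$

The real part of $(1-\bar\beta)\lambda-z$ is either bounded away from zero on $[\lambda_-,\lambda_+]$ or has slope at least $c$ in $\lambda$. The spacings of the $\lambda_l$ have order $1/d$. Hence (5) gives $\phi\le C\log(1/\eta)+C/(d\eta)$, and so $\bar\beta\to0$.

Now $\tilde z=z/(1-\bar\beta)$ satisfies $\tilde z-\lambda_j\to0$ and $\operatorname{Im}\tilde z\ge\eta/2$. By the quantile assumption,

$$\frac{1-\bar\beta}d\operatorname{tr}A=\frac1d\sum_{l\ne j}\frac1{\lambda_l-\tilde z}=\mathsf s_\rho(\tilde z)+O\Big(\frac1{d\eta}\Big). \tag{6}$$

This proves the claims about $\mathbb E\mathsf s$ on subsequences where $d\eta$ is bounded below.

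If $d\eta\to0$, then (6) gives $|\bar\beta|\le Cy+C/(n\eta)=O(\eta)$, so $\tilde z=\lambda_j+o(1/d)$. The middle expression in (6) then differs from its bounded value at $\lambda_j+\mathrm i/d$ by at most $C\sum_{l\neq j}(l-j)^{-2}$. Thus $\phi=O(1)$ in both cases, and (4) gives the variance bound. □

Let $\Pi_l(\eta)$ be the spectral projector of $\widehat\Sigma$ on $[\lambda_l-\eta,\lambda_l+\eta]$.

**Lemma A.2 (Localization).** Under the conditions of Lemma A.1,

$$\mathbb E\{\operatorname{rank}\Pi_j(\eta)-1\}_+\le Cd\eta,\qquad \mathbb E\|u-\Pi_j(\eta)u\|^2\le C\frac y\eta\Big(1+\frac1{d\eta}\Big).$$

*Proof.* Put $\Delta=u^{\mathrm T}\widehat\Sigma u-\lambda_j$ and $\Xi=(Q\widehat\Sigma u)^{\mathrm T}T(Q\widehat\Sigma u)$. Given $\widehat\Sigma'$, the vector $Q\widehat\Sigma u$ is $N(0,\lambda_j\widehat\Sigma'/n)$. Also $\mathbb E\|\widehat\Sigma'T\|_{\mathrm F}^2\le Cd/\eta$. The Schur complement formula and Lemma A.1 give

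$$u^{\mathrm T}(\widehat\Sigma-z)^{-1}u=\frac1{\lambda_j+\Delta-z-\Xi},\qquad \mathbb E\Delta^2\le\frac Cn,\qquad \mathbb E|\Xi-\lambda_j\bar\beta|^2\le\frac{Cy^2}{d\eta}. \tag{7}$$

Take $z=\lambda_j+\mathrm i\eta$. At most $2d\eta\operatorname{Im}\mathsf s$ eigenvalues of $\widehat\Sigma'$ lie in the window, so interlacing proves the first bound.

For the second, note that $\operatorname{Im}\Xi\ge0$ and that $\zeta\mapsto1/(1+\zeta)$ is 1-Lipschitz on $\operatorname{Re}\zeta\ge0$. Therefore

$$\tfrac12\|u-\Pi_j(\eta)u\|^2\le1-\eta\operatorname{Im}u^{\mathrm T}(\widehat\Sigma-z)^{-1}u=1-\operatorname{Re}\frac1{1+(\Xi-\Delta)/(\mathrm i\eta)}\le\frac{\Delta^2}{\eta^2}+\frac{|\Xi|}\eta.$$

Take expectations and use (7). □

For $\theta\to\infty$, say that a symmetric matrix $Y$ has a *Cauchy profile* at $u$ if, for every $w>0$,

$$\frac1\theta\operatorname{tr}(Y^2+w^2)^{-1}\xrightarrow p\frac1w,\qquad u^{\mathrm T}(Y^2+w^2)^{-1}u\xrightarrow p\frac1{w(w+1)}. \tag{8}$$

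The second limit is the transform of a squared Cauchy variable. That law has no atoms, so no eigenvector of $Y$ correlates with $u$.

**Lemma A.3 (Profile of the signal).** In the regime of Theorem 5.1, let $t$ be deterministic with $t=\lambda_j-\lambda_jy\{1+\lambda_j\operatorname{Re}\mathsf s_\rho(\lambda_j)\}+o(\Gamma)$. Then $(\widehat\Sigma-t)/\Gamma$ has a Cauchy profile at $u$.

*Proof.* Here $\Gamma\asymp y\asymp R/d$ and $n\Gamma^2\asymp R$. Lemma A.1 applies at $z=t+\mathrm iw\Gamma$ and gives $\mathsf s=\mathsf s_\rho(\lambda_j)+o_p(1)$. Since $|\operatorname{tr}(\widehat\Sigma-z)^{-1}-\operatorname{tr}T|\le1/(w\Gamma)$, imaginary parts give the first limit. The denominator in (7) is $-\mathrm i\Gamma(w+1)+o_p(\Gamma)$, which gives the second. □

## B Compression by random constraints

The limits (9) are analogous to the random-projection formulas of Dereziński et al. (2020). We prove them by imposing one constraint at a time.

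**Lemma B.1.** Let $Y\in\mathbb R^{N\times N}$ have a Cauchy profile at $u$. Given $(Y,u)$, let $g_1,\dots,g_R$ be independent $N(0,Q)$ vectors, with $R/(2\theta)\to\xi\in(0,\infty)$. Let $L$ be the compression of $Y^2$ to their orthogonal complement.

(a) For $w>2\xi$ and $s=w^2-2\xi w$,

$$\frac1\theta\operatorname{tr}(L+s)^{-1}\xrightarrow p\frac1w,\qquad u^{\mathrm T}(L+s)^{-1}u\xrightarrow p\frac1{w(w+1-2\xi)}, \tag{9}$$

$$\log\det(L+s)=\log\det(Y^2+w^2)+R\log\frac\theta{wN}-R+o_p(R). \tag{10}$$

(b) The spectral measure of $L$ at $u$ converges weakly in probability to a probability measure $\mu_\xi$. This measure has no atom if $\xi\le1$. If $\xi>1$, its only atom is at $2\xi-1$ and has mass $1-1/(2\xi-1)$.

(c) If $\xi>1$, then $\lambda_{\min}(L)\xrightarrow p2\xi-1$, and the corresponding eigenvector has loss $1/(2\xi-1)+o_p(1)$. Moreover, (10) holds for all $w>2\xi-1$.

*Proof.* By conditioning and passing to subsequences, take $Y,u$ deterministic. Letting $w\to\infty$ in (8) shows that $N/R\to\infty$.

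(a) Put $\tau=\theta/w$ and $s_k=w^2-k/\tau$, so that $s_R\to s>0$. Let $L_k$ be the compression after $k$ constraints, and let $T_k=(L_k+s_k)^{-1}$, extended by zero. These matrices have bounded norm. With $g=g_{k+1}$, the Schur complement and resolvent identities give

$$\widetilde T_k:=(L_{k+1}+s_k)^{-1}=T_k-\frac{T_kgg^{\mathrm T}T_k}{g^{\mathrm T}T_kg},\qquad 0\preceq T_{k+1}-\widetilde T_k-\frac{\widetilde T_k^2}\tau\preceq\frac C{\tau^2}\widetilde T_k.$$

Set $x_k=\operatorname{tr}T_k/\tau$ and $f_k=u^{\mathrm T}T_ku$, and stop if $x_k$ leaves $[1/2,2]$. Before stopping, $g^{\mathrm T}T_kg/\tau$ and $g^{\mathrm T}T_k^2g/\tau$ are within any fixed $\epsilon$ of $x_k$ and $\operatorname{tr}T_k^2/\tau$, except with conditional probability $e^{-c_\epsilon\tau}$. The variable $u^{\mathrm T}T_kg$ is centered Gaussian with variance $u^{\mathrm T}T_k^2u-f_k^2$. Also $T_k-\widetilde T_k$ has rank one and bounded norm, and $\|(T_k-\widetilde T_k)u\|=O_p(\tau^{-1/2})$. The conditional mean increments are therefore

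$$\mathbb E_k(x_{k+1}-x_k)=\frac{\operatorname{tr}T_k^2}{\tau^2}\Big(1-\frac1{x_k}\Big)+o(\tau^{-1}),$$

$$\mathbb E_k(f_{k+1}-f_k)=\frac{u^{\mathrm T}T_k^2u}\tau\Big(1-\frac1{x_k}\Big)+\frac{f_k^2}{\tau x_k}+o(\tau^{-1}),$$

uniformly in $k$. Both increments have conditional second moment $O(\tau^{-2})$.

There are $O(\tau)$ steps, $\operatorname{tr}T_k^2=O(\tau)$, and $x_0\to1$. The inequalities of Doob and Gronwall give $\max_k|x_k-1|\xrightarrow p0$. They then show that $f_k$ follows $\dot f=f^2$ in the time $k/\tau$. Thus $1/f_R\xrightarrow pw(w+1)-2\xi w$, proving (9).

The ratio $\det(L_{k+1}+s_k)/\det(L_k+s_k)$ equals $g^{\mathrm T}T_kg$ divided by the squared distance of $g$ from $\operatorname{span}(g_1,\dots,g_k)$. That squared distance is $\chi^2_{N-1-k}$, so the ratio is $(\tau/N)(1+o_p(1))$, uniformly in $k$. Changing $s_k$ to $s_{k+1}$ changes the log determinant by $-1+o_p(1)$. Summing proves (10).

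(b) In (9), $w=\xi+\sqrt{\xi^2+s}$. The limiting transform is asymptotic to $1/s$, which gives weak convergence to a probability measure. Off the cut $(-\infty,-\xi^2]$ we have $\operatorname{Re}w>\xi$. The only possible pole is therefore $w=2\xi-1$, and it occurs exactly when $\xi>1$. There $s=-(2\xi-1)$, and the residue is $2(w-\xi)/w=1-1/(2\xi-1)$. On the cut the transform is bounded, apart from an inverse square root at the endpoint when $\xi=1$. Hence there are no other atoms.

(c) We use Gordon's (1988) escape theorem: if a closed subset $\mathcal S$ of the unit sphere satisfies $\sqrt R-\mathbb E\max_{x\in\mathcal S}g^{\mathrm T}x\to\infty$ for standard Gaussian $g$, then a uniformly random subspace of codimension $R$ misses $\mathcal S$ with probability tending to one.

Apply it in $u^\perp$ to $\mathcal S=\{x\perp u:\|x\|=1,\ \|Yx\|\le w\}$, where $0<w<\xi$. By Cauchy–Schwarz, the expectation is at most

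$$\{2w^2\operatorname{tr}(Y^2+w^2)^{-1}\}^{1/2}=(1+o(1))\sqrt{Rw/\xi}.$$

By interlacing, the second smallest eigenvalue of $L$ is thus at least $\xi^2-o_p(1)$. Since $2\xi-1<\xi^2$, the atom in (b) is carried by the lowest eigenvector alone.

With probability tending to one, the functions $\theta^{-1}\operatorname{tr}(L+s)^{-1}$ are now analytic and uniformly bounded on each compact subset of $\operatorname{Re}s>-(2\xi-1)$. Vitali's theorem extends the first limit in (9) to $w>2\xi-1$. On this range, the $w$-derivative of $\log\det(L+s)-\log\det(Y^2+w^2)$ is $-R/w+o_p(R)$, locally uniformly. Integration extends (10). □

## C Upper bounds

### C.1 Risk of SIPCA

*Proof of the upper bound in Theorem 5.1.* Suppose $\xi>\xi_*(\gamma)$. Differentiation verifies

$$\Psi(\xi)=\frac1\xi\int_1^\xi\psi\Big(\frac1{2x-1}\Big)dx.$$

Fix $K$ so large that the Riemann sum

$$\Psi_K=\frac1K\sum_{K/\xi<k<K}\psi\Big(\frac1{2k\xi/K-1}\Big)$$

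exceeds $\gamma$. For each $t$, successive conditioning gives

$$\widehat\ell_k(t)=\ell\{\widehat u_k(t)\}V_{t,k}, \tag{11}$$

where $V_{t,1},\dots,V_{t,K-1}$ are independent $\chi_q^2/q$ variables.

*A good shift.* Since $1/d=o(\Gamma)$, some $t^\circ\in\mathcal T$ satisfies Lemma A.3. For $k\xi/K>1$, Lemma B.1(c) shows that $\widehat u_k(t^\circ)$ has residual $O_p(R/d)$ and limiting loss $1/(2k\xi/K-1)$. Hence $S(t^\circ)\ge\Psi_K-o_p(1)$.

*Distant shifts.* Choose $\eta\to0$ with $R\ll d\eta\le R^2/2$. Suppose $|t-\lambda_j|>R^2/d$ and the indicator in (3) equals one. Then $\|\Pi_j(\eta)\widehat u_k(t)\|\le2R^{-1/2}$. By Lemma A.2, all such fits simultaneously have loss $1-o_p(1)$. Since $\psi$ is Lipschitz in $\log x$, (11) gives

$$S(t)\le K^{-1}\sum_k\psi(V_{t,k})+o_p(1),$$

uniformly over distant shifts.

The Chernoff bound $\mathbb P\{\psi(V_{t,k})\ge x\}\le e^{-qx}$ shows that $q\psi(V_{t,k})$ is stochastically dominated by a standard exponential variable. Thus $K^{-1}\sum_k\psi(V_{t,k})$ exceeds $x>0$ with probability at most $e^{-Rx+o(R)}$. As $|\mathcal T|\le e^{\gamma R+o(R)}$, the largest distant score is at most $\gamma+o_p(1)$. Consequently $|\widehat t_0-\lambda_j|\le R^2/d$ with probability tending to one.

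*Ranking.* The ranked set then contains $t^\circ$ and lies within a deterministic set of $O(R^2)$ shifts. On that set, $V_{t,K-1}\to1$ uniformly in probability. The final loss is therefore at most $1/\{2\xi(1-1/K)-1\}+o_p(1)$. Let $K\to\infty$. □

### C.2 Recovery for every portfolio size

The sample covariance confines the signal to a short list, and the channels select from it.

*Proof of the upper bound in Theorem 5.2.* Put $\delta=d/\sqrt{nR}$, so that $\delta M^{1/R}\to0$. Fix a small $\epsilon>0$. The constants $A,A_1,\dots$ may depend on $\epsilon$, while $C$ does not.

Let $i_*$ be the largest integer with $2^{-i_*}\ge\max(\sqrt\delta,\epsilon/R)$, and put $\Pi_{l,i}=\Pi_l(2^{-i}R/d)$ for $0\le i\le i_*$. We have $y=\delta^2R/d$. Lemma A.2 applies uniformly to $\sqrt\delta R/d\le\eta\le R/d$, since $n\eta^2\ge R/\delta$ there.

By Markov's inequality, summed over $i$, the following bounds hold for $l=j$ and $x=u$ with probability at least $1-C\epsilon$:

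$$\|x-\Pi_{l,i}x\|\le A\delta2^i,\qquad \operatorname{rank}\Pi_{l,i}\le1+AR2^{-i/2}\qquad(0\le i\le i_*), \tag{12}$$

$$\operatorname{rank}\Pi_{l,i_*}\le1+2AR\delta^{1/4}. \tag{13}$$

If $\sqrt\delta\ge\epsilon/R$, then (13) follows from (12). Otherwise $R2^{-i_*}<2\epsilon$, and the rank exceeds one with probability at most $C\epsilon$.

For each $l\in\mathcal J$, we cover the unit vectors $x$ satisfying (12)–(13). If any exist, then $\Pi_{l,i_*}\neq0$, because $A\delta2^{i_*}\le A\sqrt\delta<1/2$. Treat the components of $x$ as follows.

- Discard $x-\Pi_{l,0}x$, which has norm at most $A\delta$.
- The shell $(\Pi_{l,i}-\Pi_{l,i+1})x$ has norm at most $A\delta2^{i+1}$ and lies in dimension at most $AR2^{-i/2}$. Cover it to precision $\delta2^{-i}$. The total log cardinality is at most $\sum_iAR2^{-i/2}\log(1+A4^{i+1})=O(R)$.
- The direction of $\Pi_{l,i_*}x$ lies on a sphere of dimension $k\le2AR\delta^{1/4}$. Cover it to precision $\delta$ with $2(C/\delta)^k=e^{O(R)}$ points. The condition $\|x\|=1$ then determines the length of this component up to $O(\delta)$.

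This gives a list of at most $MA_1^R$ unit vectors, depending on the data only through $\widehat\Sigma$. With probability at least $1-C\epsilon$, it contains a vector within $A_1\delta$ of $u$.

Let $\widehat u$ minimize $\|P_{\mathcal E}x\|$ over the list. Each listed vector has $\|G^{\mathrm T}x\|^2\sim\ell(x)\chi_R^2$, and all singular values of $G$ are $\sqrt d(1+o_p(1))$. Hence, with probability at least $1-C\epsilon$,

$$\|G^{\mathrm T}\widehat u\|\le A_2\delta\sqrt R. \tag{14}$$

Since $\mathbb P(\chi_R^2\le xR)\le(ex)^{R/2}$, the probability that any listed vector with loss at least $\epsilon$ satisfies (14) is at most $M(A_3\delta)^R\to0$. Thus $\limsup\mathcal R^\star\le C\epsilon$. □

**Remark C.1 (View-specific noise).** Fix $b$ and the $F_e^0$, and let a fraction $\chi^2>0$ of the noise variance be independent across views. The expected within-source covariance is $\sigma^2\chi^2I+b^{-1}\sum_eF_eF_e^{\mathrm T}$. By the Davis–Kahan theorem, its top $R$ sample eigenvectors estimate $P_{\mathcal E}$ with operator-norm error $O_p(\sqrt{d/n})$. This changes $\sqrt d\,\|P_{\mathcal E}x\|$ by $O_p(\delta\sqrt R)$, so (14) and the upper bound persist. The lower bound persists because these views are noisy copies of model (1) with covariance $\Sigma-\sigma^2\chi^2I$.

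## D Lower bounds

### D.1 Revealing eigenvectors

Give the eigenbasis its Haar prior, and take the data to be the reference views and $G$. Let $\mathbb P_j$ be their law when the signal has index $j$. Let $\mathbb P_0$ be their law when $G$ is instead an independent standard Gaussian matrix.

Choose $N>R$ indices, including $j$, and reveal the eigenvectors with all other indices. The coordinates of the data along these vectors are independent of the remaining coordinates and have the same law under $\mathbb P_j$ and $\mathbb P_0$. What remains is the same experiment in $\mathbb R^N$, with covariances $\Sigma_N,\widehat\Sigma_N$ and constraint matrix $G_N$.

Put $Y=(\widehat\Sigma_N-\lambda_j)/\Gamma$ and $\mathcal V=\mathrm{col}(G_N)^\perp$. Densities on spheres are taken relative to the uniform probability measure. Let $p$ be the posterior density of $u$ given $Y$, and let $\bar p$ be its average over the unit sphere of $\mathcal V$. Under the prior, $u$ given $G_N$ is uniform on that sphere. The full posterior density on it is therefore $p/\bar p$.

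Let $Z_j$ be the likelihood ratio of the enlarged data under $\mathbb P_j$ against $\mathbb P_0$. The column space of $G_N$ contributes the factor $\bar p$. Its independent Gram matrix is Wishart, with $N-1$ rather than $N$ degrees of freedom. By Bartlett's decomposition, the relative entropy of these Wishart laws is

$$\sum_{\nu=N-R}^{N-1}\mathrm{KL}(\chi_\nu^2\|\chi_{\nu+1}^2)\le\sum_{\nu=N-R}^{N-1}\frac1\nu.$$

A log likelihood ratio has expected absolute value at most its relative entropy plus two. Thus, under $\mathbb P_j$,

$$\log Z_j=\log\bar p+O_p\{\log(1+R)\}. \tag{15}$$

The next lemma adapts the converse of Verdú & Han (1994).

**Lemma D.1 (Locating the signal).** For all $z,\eta>0$,

$$1-\mathcal R^\star\le2\max_{j\in\mathcal J}\mathbb E_j\|u-\Pi_j(\eta)u\|^2+2\max_{j\in\mathcal J}\mathbb P_j(Z_j>z)+\frac{Cz(1+d\eta)}M.$$

*Proof.* Every estimator satisfies $(\widehat u^{\mathrm T}u)^2\le2\|u-\Pi_j(\eta)u\|^2+2\|\Pi_j(\eta)\widehat u\|^2$. A change of measure gives

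$$\mathbb E_j\|\Pi_j(\eta)\widehat u\|^2\le\mathbb P_j(Z_j>z)+z\,\mathbb E_0\|\Pi_j(\eta)\widehat u\|^2.$$

Average over $j$ and use $\sum_j\Pi_j(\eta)\preceq C(1+d\eta)I$. □

### D.2 A semicircular subproblem

We choose the unrevealed eigenvalues to follow a semicircle law. The posterior mean of the background then becomes linear in the data, in agreement with the shrinkage formula of Bun et al. (2016).

For $H\succ0$ on a $k$-dimensional space, let $p_H(x)=(\det H)^{1/2}(x^{\mathrm T}Hx)^{-k/2}$. This is the density of the direction of an $N(0,H^{-1})$ vector. Below, $\nabla$ is the gradient on the sphere.

**Lemma D.2 (Posterior score).** In the regime of Theorem 5.1, there are $\kappa\to\infty$ and a choice of $N=\lceil\kappa\theta\rceil$ unrevealed indices for which $Y$ has a Cauchy profile at $u$, $\|Yu\|^2=\kappa+o_p(1)$, and

$$\nabla\log p(u)=-\theta\Big(\frac\kappa{\kappa+1}QY^2u+\mathbf e\Big),\qquad \mathbb E\|\mathbf e\|^2\to0, \tag{16}$$

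$$\log p(u)=\log p_{Y^2+1}(u)+o_p(R). \tag{17}$$

*Proof.* First fix $\kappa>2\xi$ and write $c_\kappa=\kappa/(\kappa+1)$. On bounded intervals, the numbers $(\lambda_l-\lambda_j)/\Gamma$ have asymptotically $\theta/\pi$ points per unit length. This is $N$ times the maximal density of the semicircle law of variance $\kappa^2$. We can therefore select $N$ of them, uniformly bounded and including zero, whose empirical law converges to that semicircle law.

Put $\Lambda=\lambda_j^2(\lambda_j^{-1}-\Sigma_N^{-1})/\Gamma$. Then $\Lambda u=0$, and the likelihood of the eigenbasis is proportional to $\exp\{\theta\operatorname{tr}(\Lambda Y)/2\}$. Writing $\widehat\Sigma_N=\Sigma_N^{1/2}(I+\sqrt{N/n}\,W)\Sigma_N^{1/2}$ gives

$$\|Y-\Lambda-\sqrt\kappa\,W\|\xrightarrow p0.$$

Gaussian singular-value bounds show that $\|W\|$ and $\|Y\|$ have bounded moments of every order. This supplies all uniform integrability used below.

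*The background mean.* Since $N/n\to0$, the normalized Wishart matrix $W'$ has a standard semicircular limit (Bai & Yin, 1988). Given $u$, it is orthogonally invariant and independent of $\Lambda'$. The two matrices are therefore asymptotically free (Collins & Śniady, 2006), in probability by concentration on the orthogonal group. The limits of $Y'$ and $\Lambda'-c_\kappa Y'$ are uncorrelated members of a semicircular family, and hence free. With $\bar\Lambda=\mathbb E[\Lambda'\mid u,Y]$, conditional expectation gives, for every polynomial $f$,

$$N^{-1}\operatorname{tr}\{(\bar\Lambda-c_\kappa Y')f(Y')\}\to0\quad\text{in }L^1. \tag{18}$$

Given $(u,Y)$, the law of $\Lambda'$ is its Haar law tilted by $\exp\{\theta\operatorname{tr}(\Lambda'Y')/2\}$. Thus $\bar\Lambda$ is the gradient of a convex, orthogonally invariant function of $Y'$. It commutes with $Y'$, and its eigenvalues are a bounded nondecreasing function of those of $Y'$.

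Pass to a subsequence on which (18) for all monomials and the moment limits of $Y'$ hold almost surely. By (18), every Helly limit of these monotone functions equals $c_\kappa x$ almost everywhere on the limiting support. The limiting law has no atoms, so

$$N^{-1}\|\bar\Lambda-c_\kappa Y'\|_{\mathrm F}^2\xrightarrow p0. \tag{19}$$

*The score.* Given $(u,Y')$, the vector $v=QYu$ is $N(0,\theta^{-1}(I+\Gamma Y'/\lambda_j))$ on $u^\perp$. Hence $\|v\|^2\xrightarrow p\kappa$, and (19) gives $\|(\bar\Lambda-c_\kappa Y')v\|\xrightarrow p0$. Also $u^{\mathrm T}Yu\xrightarrow p0$.

For $x\perp u$, rotate the eigenbasis with generator $xu^{\mathrm T}-ux^{\mathrm T}$. This moves $u$ in the direction $x$ and changes the log likelihood at rate $-\theta x^{\mathrm T}\Lambda v$. Therefore $\nabla\log p(u)=-\theta\bar\Lambda v$. Since $QY^2u=Y'v+(u^{\mathrm T}Yu)v$, this proves (16).

*The density.* Put $H=Y^2+1$. Then $\nabla\log p_H(u)=-NQY^2u/(1+\|Yu\|^2)$, which differs from (16) by $o_p(\theta)$. The uniform law on the sphere satisfies the logarithmic Sobolev inequality: relative entropy is at most relative Fisher information divided by $2(N-2)$ (Bakry et al., 2014). The law $p_H$ is its image under the $\|H\|^{1/2}$-Lipschitz map $x\mapsto H^{-1/2}x/\|H^{-1/2}x\|$. Consequently

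$$\mathbb E\,\mathrm{KL}(p\|p_H)\le\frac{\mathbb E\{\|H\|\,\|\nabla\log(p/p_H)(u)\|^2\}}{2(N-2)}=o(R),$$

which proves (17).

*The profile.* The limit of $Y'$ is semicircular with variance $\kappa^2+\kappa$. Both $\theta^{-1}\operatorname{tr}(Y'-\mathrm iw)^{-1}$ and $v^{\mathrm T}(Y'-\mathrm iw)^{-1}v$ therefore converge to $\mathrm i\phi_\kappa$, where

$$\phi_\kappa=\frac{\sqrt{w^2+4\kappa(\kappa+1)}-w}{2(\kappa+1)}.$$

By interlacing and the Schur complement formula, the two quantities in (8) converge to $\phi_\kappa/w$ and $1/\{w(w+\phi_\kappa)\}$. Finally, $\phi_\kappa\to1$ as $\kappa\to\infty$. A sufficiently slow diagonal sequence $\kappa\to\infty$ gives (8) and preserves the other conclusions. □

### D.3 Proof of the lower bound in Theorem 5.1

Use the subproblem of Lemma D.2, and let $L$ be the compression of $Y^2$ to $\mathcal V$. Lemma B.1 applies to $L$.

*The risk at a known position.* Let $P=\mathbb E[uu^{\mathrm T}\mid Y,G_N]$. No estimator has mean squared overlap above $\mathbb E\|P\|$.

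For every antisymmetric operator $A$ on $\mathcal V$, the field $x\mapsto Ax$ is divergence-free on the unit sphere of $\mathcal V$. Integration by parts gives $\mathbb E[(Au)^{\mathrm T}\nabla\log p(u)\mid Y,G_N]=0$. By (16), the matrix

$$\mathbb E[(c_\kappa Lu+P_{\mathcal V}\mathbf e)u^{\mathrm T}\mid Y,G_N]$$

is therefore symmetric. It follows that

$$\mathbb E\|LP-PL\|_{\mathrm F}\le2\,\mathbb E\|\mathbf e\|/c_\kappa\to0.$$

Fix $\omega>0$, and let $\Phi(X)$ be the average of $e^{\mathrm i\zeta L}Xe^{-\mathrm i\zeta L}$ over $\zeta\sim N(0,\omega)$. Then $\|P-\Phi(P)\|_{\mathrm F}\le\sqrt\omega\,\|LP-PL\|_{\mathrm F}$. Jensen's inequality and Lemma B.1(b) give

$$\limsup\mathbb E\|P\|\le\limsup\mathbb E\|\Phi(uu^{\mathrm T})\|_{\mathrm F}=\Big\{\iint e^{-\omega(x-x')^2}\mu_\xi(dx)\,\mu_\xi(dx')\Big\}^{1/2}.$$

As $\omega\to\infty$, the right side tends to the mass of the only atom of $\mu_\xi$, or to zero if there is none. Hence $\mathcal R^\star\to1$ for $\xi\le1$, and $\liminf\mathcal R^\star\ge1/(2\xi-1)$ for $\xi>1$.

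*The cost of an unknown position.* It remains to treat $1<\xi<\xi_*(\gamma)$. Take $w>2\xi-1$ and $s=w^2-2\xi w$. By Lemma B.1(c), $L+s\succ0$ with probability tending to one. On that event, $\bar p\,p_{L+s}(u)/p(u)$ has posterior mean one. Markov's inequality and (17) yield

$$2\log\bar p\le\log\frac{\det(Y^2+1)}{\det(L+s)}+N\log\frac{\|Yu\|^2+s}{\|Yu\|^2+1}-R\log(\|Yu\|^2+s)+o_p(R).$$

Integrating (8) gives $\log\det(Y^2+w^2)-\log\det(Y^2+1)=2\theta(w-1)+o_p(R)$. By (10) and $\|Yu\|^2=N/\theta+o_p(1)$, the three terms above are, up to $o_p(R)$,

$$-2\theta(w-1)+R+R\log\frac{wN}\theta,\qquad \theta(s-1),\qquad -R\log\frac N\theta.$$

Their sum is $R\log w+R+\theta(s+1-2w)$. Letting $w\downarrow2\xi-1$ and using (15),

$$\log Z_j\le R\Psi(\xi)+o_p(R).$$

Apply Lemma D.1 with $z=\exp[R\{\Psi(\xi)+\gamma\}/2]$ and with $\eta\to0$ satisfying $R\ll d\eta\le R^2$. The first term vanishes by Lemma A.2. The other two vanish because $\Psi(\xi)<\gamma$. □

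### D.4 Proof of the lower bound in Theorem 5.2

Put $\delta=d/\sqrt{nR}$ and argue along subsequences. Given $\mathcal E$, the minimax risk cannot increase when $n$ or $R$ grows or when $\mathcal J$ shrinks.

Suppose first that $\delta\to\infty$. Reduce $\mathcal J$ to one index, and increase $R$ and $n$ so that $R\to\infty$, $R=o(d)$, and $\xi_j\to1/2$. Theorem 5.1 gives $\mathcal R^\star\to1$.

Otherwise, increasing $n$ by a constant factor, assume $\delta\le1$. Leave $N=R+1$ consecutive indices unrevealed. Then $\mathcal V=\operatorname{span}(u)$, so $\bar p=p(u)$, and $\|\Sigma_N-\lambda_j\|\le CR/d$.

Let $f_x$ be the density of $Y$ given signal $x$, and let $\mathcal C$ be the spherical cap of radius $\delta$ about $u$. Its uniform measure is at least $(c\delta)^R$. For $x\in\mathcal C$, the planar rotation $O$ taking $u$ to $x$ satisfies $\|O\Sigma_NO^{\mathrm T}-\Sigma_N\|_{\mathrm F}\le C\delta R/d$. The Gaussian formula for relative entropy and joint convexity give

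$$\mathrm{KL}(f_u\|f_x)\le Cn\delta^2R^2/d^2=CR.$$

Now $1/p(u)$ is the spherical average of $f_x(Y)/f_u(Y)$. Restricting this average to $\mathcal C$ and applying Jensen's inequality,

$$\log p(u)\le R\log\frac1{c\delta}+\operatorname*{avg}_{x\in\mathcal C}\log\frac{f_u(Y)}{f_x(Y)}=R\log\frac1\delta+O_p(R).$$

Let $\epsilon=(n/n_\star)^{1/2}\to0$, so that $\delta^{-R}=\epsilon^RM$. By (15), $\mathbb P_j(Z_j>\epsilon^{R/2}M)\to0$.

Apply Lemma D.1 with $z=\epsilon^{R/2}M$ and with $\eta\to0$ satisfying $R\ll d\eta\le R\epsilon^{-1/4}$. Since $y\le R/d$ and $n\eta^2\gg R$, Lemma A.2 makes the first term vanish. The last term is at most $CR\epsilon^{R/2-1/4}\to0$. Therefore $\mathcal R^\star\to1$. □
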